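# TRAIL: A Verdict-Cycle Criterion for Measuring LLM Position Bias on Arbitrary Comparison Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

The position effect of an LLM judge is identifiable when some cycle of the comparison design has unbalanced display orders. This criterion treats every comparison probability as learnable, which is untrue when items are numerous and each pair is judged once. We study that regime in the Bradley–Terry–Luce model with $n$ independent verdicts, an arbitrary comparison graph, and bounded covariates such as display order.

We construct TRAIL, a confidence set for the bias coefficients that is valid in finite samples for all item scores. Its precision is governed by an observable index $\varepsilon$ of unbalanced cycles among the *verdicts*. At bounded parameters and with at most $\sqrt n$ covariates, its radius is $O(\log\log n/(\varepsilon\log n))$ once $\varepsilon$ exceeds a multiple of $\log\log n/\log n$. The index also gives a converse. Among confidence sets that remain valid under a small perturbation of the covariates, arbitrarily high fixed precision is attainable with exponentially small failure probability if and only if the mean of $\varepsilon$ stays away from zero.

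When the scores have a known bound, a positive density of order imbalance on edge-disjoint cycles of the design suffices for the rate $1/\log n$. This rate is optimal on a ring, although the Fisher information there is of order $n$. Both methods extract information that conditional likelihood misses.

## 1 Introduction

The verdict of an LLM judge can depend on which response is shown first (Wang et al., 2024). Cai et al. (2026) model this by an order term in a Bradley–Terry–Luce (BTL) model, and remove that term before calibrating the judge to human preferences. They prove that on a connected design the position effect is identifiable exactly when some cycle has a nonzero signed sum of display orders. In principle, then, no pair needs to be queried in both orders.

Their asymptotic theory fixes the number of items. When the items are individual responses or checkpoints, their number can be comparable to the number of verdicts, and the scores become incidental parameters (Neyman and Scott, 1948). Maximum likelihood can then be inconsistent: on disjoint pairs judged in both orders, it converges to twice the position effect (Abrevaya, 1997). Conditioning on win counts removes the scores, but it can also remove nearly all the information. We ask which designs allow a judge's bias to be measured by *any* method.

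We introduce **TRAIL** (**T**rail **R**eversal for **A**uditing and **I**nference on **L**LM judges). It packs directed cycles into the graph of verdicts, cuts them into short trails, and counts how often such trails occur in reverse. The scores cancel around each cycle, even when the cycle is too long for its full reversal ever to be observed. A randomized hold-out accounts for the fact that the cycles were chosen from the data.

**Contributions.** Our results concern independent verdicts with a logistic link. The general theorems assume nothing about degrees, connectivity, expansion or short cycles.

(i) We give a confidence set that is valid for unrestricted scores. At bounded parameters, its radius is controlled by a cycle index of the verdicts (Theorem 2).

(ii) We prove that this index characterizes when exponentially reliable inference is possible, among sets that tolerate a small covariate perturbation. When the index vanishes, changing $o(n)$ verdicts makes every such set unbounded (Theorem 3).

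(iii) For scores with a known bound, we characterize exponentially reliable testing on every design. We also obtain a $1/\log n$ estimation rate that cannot be improved in general (Theorems 4 and 5).

## 2 Related Work

**Order Effects and Paired-Comparison Models.** The order-effect model is due to Davidson and Beaver (1977). Identification of LLM-judge biases is studied by Cai et al. (2026), Xu et al. (2026) and Liu et al. (2026). For comparison-varying covariates, Dong et al. (2024) characterize identifiability and existence of the maximum likelihood estimator. They prove consistency in regimes where all the scores can be estimated, as do Han et al. (2026) on general graphs without covariates. Separation is the classical obstacle to existence of that estimator (Ford, 1957; Albert and Anderson, 1984), and its threshold is known for Gaussian features (Candès and Sur, 2020; Zhang, 2026). Theorem 3 shows that distance from separation also governs inference when the scores cannot be estimated.

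**Logit Models with Many Fixed Effects.** Conditional likelihood (Andersen, 1970) has been applied to networks through four-node subgraphs (Graham, 2017; Jochmans, 2018). Bonhomme and Dano (2023) show that every moment equality free of the fixed effects comes from conditioning on their sufficient statistic. They leave the general analysis of identification and estimation open. Dano et al. (2025) give a sufficient condition for identification in terms of differencing vectors, which on a graph are unions of cycles. We use moment *inequalities*, which are known to tighten identified sets in dynamic panels (Dobronyi et al., 2021). To our knowledge, this literature has no necessary and sufficient condition for inference from one realization on an arbitrary network.

**Tools.** The inequality behind TRAIL is the variational bound of Nguyen et al. (2010). Comparing trajectories with their reversals, and canceling potentials around cycles, are standard in nonequilibrium thermodynamics (Schnakenberg, 1976; Kawai et al., 2007). Our concentration lemma combines the Mecke formula (Last and Penrose, 2017) with the averaging argument of Hoeffding (1963). The passage from tests to an estimator follows Birgé (1983).

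## 3 Position effects under single verdicts

### 3.1 Order-effect BTL with incidental scores

The design is a loopless multigraph with $N$ items and $n$ comparisons. Comparison $t$ shows item $i_t$ first and item $j_t$ second, and carries a covariate $x_t\in\mathbb R^p$ with $\|x_t\|_2\le1$. Let $X$ have rows $x_t^\top$, and let $(Ds)_t=s_{i_t}-s_{j_t}$. The verdict $Y_t$ equals $1$ if the first item wins and $-1$ otherwise. Given the design, the verdicts are independent and

$$
P_\eta(Y_t=y)=\sigma(y\eta_t),\qquad \eta=Ds+X\beta,\qquad \sigma(z)=(1+e^{-z})^{-1}. \tag{1}
$$

The **position model** is the case $p=1$, $x_t=1$, $\beta=b$. It is the single-judge model of Cai et al. (2026). General covariates allow human and LLM comparisons to share one graph and one score vector, with position, length and self-preference terms attached to the LLM comparisons. On a bipartite graph, (1) is the two-way fixed-effects logit model.

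A confidence set is a map $y\mapsto\mathcal C(y)\subseteq\mathbb R^p$ that may depend on the design. It has **level $1-\alpha$ at tolerance $\kappa$** if $P_\eta\{\beta\in\mathcal C(Y)\}\ge1-\alpha$ for all $s\in\mathbb R^N$, $\beta\in\mathbb R^p$ and $\eta\in\mathbb R^n$ with

$$
\|\eta-Ds-X\beta\|_\infty\le\kappa\|\beta\|_2. \tag{2}
$$

Tolerance zero is model (1). Positive tolerance allows covariate errors of size $\kappa$. In the position model, it lets the position effect vary across comparisons by a relative amount $\kappa$.

Coverage therefore places no bound on the parameters. Statements about precision use the following condition, where $B\ge1$.

**Condition 1 (Bounded truth).** Model (1) holds with $\|s\|_\infty\le B$ and $\|\beta\|_2\le B$.

### 3.2 Cycles in the verdicts

The *verdict graph* of $y\in\{\pm1\}^n$ directs each comparison from winner to loser. A *verdict circulation* is a vector $f$ with $f_t\in\{0,y_t\}$ and $D^\top f=0$. Equivalently, it is a union of edge-disjoint directed cycles of the verdict graph.

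For a unit vector $\theta$ and a set $F\subseteq[n]$, let $\Delta_\theta(F,y)$ be the maximum of $\langle X\theta,f\rangle$ over verdict circulations that vanish on $F$. Define the **verdict-cycle index**

$$
\varepsilon_\theta(y)=\frac1n\min_{F\subseteq[n]}\bigl\{|F|+\Delta_\theta(F,y)\bigr\},\qquad \varepsilon(y)=\min_{\|\theta\|_2=1}\varepsilon_\theta(y). \tag{3}
$$

In the position model with $\theta=1$, a cycle contributes its number of first-position wins minus its number of second-position wins. The minimum over $F$ discounts cycles that a few deletions would destroy.

**Proposition 1 (Cycles and separation).** For every $y$ and unit $\theta$,

$$
\varepsilon_\theta(y)=\min_{u\in\mathbb R^N}\frac1n\sum_{t=1}^n\min\bigl\{1,[y_t(Du+X\theta)_t]_+\bigr\}. \tag{4}
$$

Hence $\varepsilon_\theta(y)$ is $1$-Lipschitz in $\theta$, and changing one verdict changes it by at most $1/n$.

The right side of (4) is the smallest truncated error of a noiseless judge with bias direction $-\theta$ and arbitrary scores. The index is thus small when such a judge explains almost all the data.

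## 4 TRAIL: Inference with unrestricted scores

### 4.1 Trail-reversal confidence set

A *trail* $\pi$ is a walk that uses no comparison twice, and $|\pi|$ is its length. It is *open* if its endpoints differ. We also write $\pi$ for its sign vector: $\pi_t=1$ if the walk goes from $i_t$ to $j_t$, $\pi_t=-1$ if it goes the other way, and $\pi_t=0$ if it does not use $t$.

Let $I_\pi^+$ indicate that $Y_t=\pi_t$ along all of $\pi$, and let $I_\pi^-$ indicate that $Y_t=-\pi_t$ along all of $\pi$. For every $\eta$,

$$
\mathbb E I_\pi^-=e^{-\langle\eta,\pi\rangle}\,\mathbb E I_\pi^+,\qquad \langle Ds,\pi\rangle=s_{\mathrm{start}}-s_{\mathrm{end}}. \tag{5}
$$

Fix $B\ge1$ and an integer $\ell\ge2$. Let $\Theta$ and $\mathcal B$ be $1/\ell$-nets of the unit sphere and of the ball of radius $B$, each with at most $(3B\ell)^p$ points. All sums over $\pi$ below run over trails with $1\le|\pi|\le\ell$.

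**Step 1: hold out.** Give a trail with internal items $v_1,\dots,v_{|\pi|-1}$ the intensity

$$
\lambda_\pi=\frac1{2\ell^3}\prod_j\frac1{\deg(v_j)},
$$

where degrees refer to the design. Let the multiset $\mathcal P$ contain independent $\mathrm{Poisson}(\lambda_\pi)$ numbers of copies of the trails. Let $F=F(\mathcal P)$ be the set of comparisons they cover.

**Step 2: pack cycles.** Let $f_\theta(F,y)$ attain $\Delta_\theta(F,y)$, with ties broken lexicographically. It depends only on the verdicts outside $F$.

**Step 3: cut.** Let $d_v$ be the out-degree of item $v$ in this circulation, and call $v$ *thin* if $d_v<\deg(v)/\ell$. Independently at each item, match incoming to outgoing arcs uniformly at random. This splits the circulation into closed trails. Start each at a uniformly chosen arc and cut it into stretches of length $\ell$, the last possibly shorter. Then cut each stretch at every internal visit to a thin item. Call the resulting trails *pieces*.

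**Step 4: count reversals.** Let $y^\pi$ be $y$ with the verdicts on $\pi$ replaced by $\pi_t$. Let $w_\theta(\pi,F,y)$ be the probability that Step 3, applied to $f_\theta(F,y^\pi)$, produces the piece $\pi$. Averaging over $\mathcal P$, put

$$
\bar w_\theta(\pi)=\mathbb E_{\mathcal P}\,w_\theta(\pi,F,Y),\qquad \bar f_\theta=\mathbb E_{\mathcal P}\,f_\theta(F,Y).
$$

For $\beta'\in\mathcal B$, define

$$
g_\pi=\langle X\beta',\pi\rangle-\frac{|\pi|}{\ell}-2B\,\mathbf 1\{\pi\text{ open}\},\qquad
L(\theta,\beta')=\sum_\pi\bar w_\theta(\pi)\bigl\{(1+g_\pi)I_\pi^+-e^{g_\pi}I_\pi^-\bigr\}.
$$

The confidence set is

$$
\mathcal C_\ell=\Bigl\{\gamma\in\mathbb R^p:\ \langle X\gamma,\bar f_\theta\rangle\ge L(\theta,\beta')-\frac n\ell\bigl(3+\|\gamma\|_2\bigr)\ \text{ for all }\theta\in\Theta,\ \beta'\in\mathcal B\Bigr\}. \tag{6}
$$

The statistic $L$ is an approximate lower bound on $\langle\eta,\bar f_\theta\rangle$ for every $\eta$. This target does not involve the scores, because $D^\top\bar f_\theta=0$. Under Condition 1 the bound loses only $O(B)$ per open piece, and there are $O(n/\ell)$ open pieces.

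### 4.2 Finite-sample coverage and precision

**Theorem 2 (Inference on every design).** There is a constant $C$, depending only on $B$, such that the following holds for every design and every $\ell\ge2$, with

$$
\alpha_\ell=2(3B\ell)^{2p}\exp(-n\ell^{-C\ell}).
$$

(i) The set $\mathcal C_\ell$ has level $1-\alpha_\ell$ at tolerance $1/\ell$.

(ii) Under Condition 1, with probability at least $1-\alpha_\ell$, every $\gamma\in\mathcal C_\ell\setminus\{\beta\}$ satisfies

$$
\|\gamma-\beta\|_2\,\bigl\{\ell\,\varepsilon_\theta(Y)-4\bigr\}\le19B,\qquad \theta=\frac{\beta-\gamma}{\|\beta-\gamma\|_2}. \tag{7}
$$

For $p\le\sqrt n$, take $\ell_n=\lfloor\log n/(4C\log\log n)\rfloor$. For large $n$ we have $\ell_n^{C\ell_n}\le n^{1/4}$, so $\alpha_{\ell_n}\le e^{-\sqrt n}$. Whenever $\varepsilon(Y)\ge8/\ell_n$, inequality (7) gives

$$
\sup_{\gamma\in\mathcal C_{\ell_n}}\|\gamma-\beta\|_2\le\frac{38B}{\ell_n\,\varepsilon(Y)}=O\Bigl(\frac{\log\log n}{\varepsilon(Y)\log n}\Bigr).
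$$

A wrong choice of $B$ can cost precision but does not affect coverage.

### 4.3 Necessity of verdict cycles

**Theorem 3 (Verdict-cycle criterion).** Consider any sequence of designs with $n\to\infty$ and $p=o(n)$, and any true parameters satisfying Condition 1 with a fixed $B$. The following are equivalent. In (ii)–(iv), the requirements apply for all large $n$.

(i) $\liminf_n\mathbb E\,\varepsilon(Y)>0$.

(ii) For every $\delta>0$, there are $\kappa,c>0$ and confidence sets of level $1-e^{-cn}$ at tolerance $\kappa$ whose diameter exceeds $\delta$ with probability at most $e^{-cn}$.

(iii) There are $\kappa,c>0$ and confidence sets of level $1/2$ at tolerance $\kappa$ that are unbounded with probability at most $e^{-cn}$.

(iv) There are $\kappa>0$ and confidence sets of level $1/2$ at tolerance $\kappa$ with the following property. For every sequence $m_n=o(n)$, with probability tending to one, the set stays bounded under every change of at most $m_n$ verdicts.

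Statements (iii) and (iv) allow procedures tailored to the true parameters, while the sets (6) attain (ii) without knowing them. At this level of reliability, a bias that can be confined to a bounded set can be located to any fixed precision.

The theorem does not say that (i) is necessary for plain consistency. For instance, $o(n)$ pairs judged in both orders can support a consistent estimator, although that conclusion then rests on a vanishing share of the data.

## 5 Estimation with bounded scores

### 5.1 Cycles in the design

If Condition 1 is known to hold, a long open trail is informative by itself, since its endpoint scores differ by at most $2B$. Trails can then be selected from the design before any verdict is seen. For $v\in\mathbb R^p$, define

$$
\omega(v)=\frac1n\min_{\|u\|_\infty\le2B}\|Xv-Du\|_1.
$$

This is the smallest average distance between two admissible log-odds vectors whose coefficients differ by $v$.

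**Theorem 4 (Testing and estimation on every design).** There is a constant $C$, depending only on $B$, such that the following holds for every design.

(i) Let $\|\beta_0\|_2,\|\beta_1\|_2\le B$ and $\omega=\omega(\beta_1-\beta_0)>0$. Consider testing $\beta_0$ against $\beta_1$ with unknown $s\in[-B,B]^N$. The smallest sum $\mathcal E$ of the two worst-case error probabilities satisfies

$$
\tfrac12e^{-Bn\omega}\le\mathcal E\le2\exp\bigl(-ne^{-C/\omega}\bigr).
$$

(ii) If $p\le\sqrt n$ and $n\ge C$, there is an estimator with $\omega(\hat\beta-\beta)\le C/\log n$ with probability at least $1-e^{-\sqrt n}$, uniformly under Condition 1.

Exponentially small errors are therefore attainable exactly when $\omega$ stays away from zero.

In the position model, let $n\chi$ be the largest total of absolute signed order sums over a family of edge-disjoint cycles of the design. The cycle criterion of Cai et al. (2026) is the statement $\chi>0$. Identity (10) in Appendix B shows that $\omega(v)\ge|v|\chi$. Thus Theorem 4 gives their criterion a quantitative form that needs only one verdict per comparison:

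$$
|\hat b-b|\le\frac{C}{\chi\log n}. \tag{8}
$$

### 5.2 Optimality of the logarithmic rate

The *ring* has $N=n$, and comparison $t$ shows item $t$ before item $t+1$, with indices taken modulo $n$. It has $\chi=1$, the largest possible value.

**Theorem 5 (Lower bound on the ring).** In the position model on the ring, let $B\ge3$ and let $n$ be odd and sufficiently large. Every estimator satisfies

$$
\sup_{\|s\|_\infty\le B,\ |b|\le B}P\Bigl\{|\hat b-b|\ge\frac1{600\log n}\Bigr\}\ge\frac16.
$$

Together with (8), this gives the minimax rate $1/\log n$. On the ring, $b$ is the average of the $\eta_t$, so its Fisher information after profiling out the scores is $n^2/\sum_t\sigma'(\eta_t)^{-1}\asymp n$. Standard errors computed from that information have the wrong order.

## 6 Examples

**Random display order.** Let $\phi(y)$ be the smallest fraction of verdicts whose reversal makes the verdict graph acyclic. Deleting verdicts instead of reversing them gives the same number. When the orders are random, this measure of intransitivity decides whether a positive bias can be bounded sharply from below. Coverage is still required conditionally on the design, and the converse now needs no tolerance.

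**Corollary 6 (Intransitivity).** In the position model on any sequence of multigraphs, fix $b\in(0,B]$ and scores in $[-B,B]$. Then choose the display orders by independent fair coins.

(i) If $\liminf\mathbb E\phi(Y)>0$, then $\inf\mathcal C_{\ell_n}\to b$ in probability.

(ii) If $\mathbb E\phi(Y)\to0$, then reversing $o_P(n)$ verdicts turns every confidence set of level $1/2$ at tolerance zero into $\mathbb R$.

**Beyond conditional likelihood.** Let $Q_{b'}$ be the probability of the observed verdicts given the win counts, computed at position effect $b'$. On the ring, $Q_{b'}\equiv1$ unless all the $Y_t$ are equal, yet (8) gives a consistent estimator. A similar gap occurs when coverage is required for unrestricted scores.

**Proposition 7.** In the setting of Corollary 6, take $s=0$, $b=B=8$, and $6$-regular graphs of girth at least $(1-o(1))\log_5N$. Then, in probability,

$$
\inf_{b'\ge3}Q_{b'}\to1\qquad\text{while}\qquad\inf\mathcal C_{\ell_n}\to8.
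$$

Such graphs exist by Erdős and Sachs (1963).

## 7 Discussion

With one verdict per comparison, the relevant cycle criterion depends on what is assumed about the scores. Under a known bound, cycles of the design suffice. Without one, reliable inference needs cycles in the verdicts, so a judge's intransitive verdicts are what make its bias measurable.

These results describe what is possible, and we report no experiments. The constants in (6) are too large for routine use, and many designs permit faster rates. We have not shown that the rate in Theorem 2 is optimal, nor that Theorem 3 holds at tolerance exactly zero. Other open cases are non-logistic links and dependence among verdicts on the same prompt.

---

# Appendix

**Organization.**

| Appendix | Content |
|---|---|
| A | Unrestricted scores: Proposition 1 and Theorems 2 and 3 |
| B | Bounded scores: Theorems 4 and 5 |
| C | Random display order: Corollary 6 and Proposition 7 |

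**Notation.** Constants $C$ depend only on $B$ and may change between lines. We write $t\in\pi$ when $\pi_t\ne0$. We use throughout that the incidence matrix $D$ is totally unimodular.

## A Supporting Results for Unrestricted Scores

### A.1 Proof of Proposition 1

Write $f_t=y_tz_t$ for $t\notin F$, and relax $z_t\in\{0,1\}$ to $z_t\in[0,1]$. By total unimodularity, this does not change $\Delta_\theta(F,y)$. Linear programming duality, with multiplier $u$ for the constraint $D^\top f=0$, gives

$$
\Delta_\theta(F,y)=\min_u\sum_{t\notin F}[y_t(Du+X\theta)_t]_+.
$$

Insert this in (3) and minimize over $F$ first. This yields (4), from which both Lipschitz properties follow. ∎

### A.2 Weights and concentration

Fix $\theta$ and omit it from the notation. Put $K=2\ell^3(e\ell)^\ell$.

**Lemma A.1 (Properties of the construction).**

(a) $\sum_\pi\bar w(\pi)I_\pi^+\,\pi=\bar f$, and $\sum_{\pi\ni t}\bar w(\pi)I_\pi^+\le1$ for each $t$.

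(b) $\sum_{\pi\text{ open}}\bar w(\pi)I_\pi^+\le6n/\ell$.

(c) $w(\pi,F,y)\le K\lambda_\pi$. This weight vanishes if $\pi$ meets $F$, and it depends on $y$ only outside $F\cup\pi$.

(d) $\mathbb E|F|\le n/\ell$ and $\mathbb E|\mathcal P|\le n/\ell$.

*Proof.* If $I_\pi^+=1$, then $Y^\pi=Y$. If $I_\pi^+=0$, then $\pi$ cannot be a piece of $f(F,Y)$. So $\bar w(\pi)I_\pi^+$ is the probability, given $Y$, that $\pi$ is a piece of $f(F,Y)$. The pieces partition this circulation, which proves (a).

For (b), a closed trail of length at most $\ell$ forms a single closed stretch. One of length $k>\ell$ forms at most $2k/\ell$ stretches. Hence at most $2n/\ell$ stretches are open. The number of further cuts is at most $\sum_{v\text{ thin}}d_v\le2n/\ell$, and each adds at most two open pieces.

For (c), $\pi$ can be a piece only if none of its internal items is thin and the random matchings contain all of its transitions. Suppose that $\pi$ has $k$ internal visits to $v$. The matching at $v$ contains the required $k$ pairs with probability at most

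$$
\frac1{d_v(d_v-1)\cdots(d_v-k+1)}\le\Bigl(\frac e{d_v}\Bigr)^k\le\Bigl(\frac{e\ell}{\deg(v)}\Bigr)^k.
$$

Multiplying over items gives the bound. The other two claims follow from the definition of $w$.

For (d), fix a comparison $t$, a trail length $k$, and the position and direction of $t$ in the trail. Extending a trail through $v$ offers at most $\deg(v)$ choices, each of weight $1/\deg(v)$. Therefore

$$
\sum_{\pi\ni t}\lambda_\pi\le\frac1{2\ell^3}\sum_{k=1}^\ell2k\le\frac1\ell.
$$

Summing over $t$ proves both bounds. ∎

The weights can depend on distant verdicts in a discontinuous way. The next lemma shows that averaging over the hold-out still yields concentration.

**Lemma A.2 (Hold-out concentration).** Let $Y$ have independent coordinates. For each $\pi$, let $\xi_\pi$ be a function of the verdicts on $\pi$, with $|\xi_\pi|\le A$ and $\mathbb E\xi_\pi\le0$. Then $S=\sum_\pi\bar w(\pi)\xi_\pi$ satisfies

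$$
P(S\ge n/\ell)\le\exp\{-n/(2\ell K^2A^2)\}.
$$

*Proof.* Write $\mathcal P-\pi$ for $\mathcal P$ with one copy of $\pi$ removed. The Mecke formula states that, for bounded $G$,

$$
\mathbb E\sum_{\pi\in\mathcal P}G(\pi,\mathcal P-\pi)=\sum_\pi\lambda_\pi\,\mathbb E\,G(\pi,\mathcal P).
$$

Applied with $Y$ fixed, it gives $S=\mathbb E_{\mathcal P}S_{\mathcal P}$, where

$$
S_{\mathcal P}=\sum_{\pi\in\mathcal P}\frac{w(\pi,F(\mathcal P-\pi),Y)}{\lambda_\pi}\,\xi_\pi.
$$

Fix $\mathcal P$. By Lemma A.1(c), a term vanishes unless its trail shares no comparison with any other member of $\mathcal P$. The coefficient of each remaining $\xi_\pi$ lies in $[0,K]$ and depends only on the verdicts outside $F(\mathcal P)$. Given those verdicts, the terms are independent, have nonpositive means, and are bounded by $KA$ in absolute value. Hoeffding's lemma gives, for $\rho>0$,

$$
\mathbb E_Y\exp\bigl\{\rho S_{\mathcal P}-\tfrac12\rho^2K^2A^2|\mathcal P|\bigr\}\le1.
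$$

Average over $\mathcal P$, and move that average into the exponent by Jensen's inequality. With Lemma A.1(d), this gives $\mathbb Ee^{\rho S}\le\exp\{\rho^2K^2A^2n/(2\ell)\}$. Markov's inequality with $\rho=(KA)^{-2}$ completes the proof. ∎

### A.3 Proof of Theorem 2

Put $M=\ell(B+\log\ell)$ and $A=e^M$. Choose $C$ so that $2\ell K^2A^2\le\ell^{C\ell}$ for all $\ell\ge2$. Since $g_\pi\le B|\pi|$, both $e^{g_\pi}$ and $1+M$ are at most $A$.

**Part 1: Coverage.** Let $\eta\in\mathbb R^n$ be arbitrary, and fix $\theta\in\Theta$ and $\beta'\in\mathcal B$. Define the deterministic numbers

$$
U_\pi=g_\pi-\langle\eta,\pi\rangle,\qquad\psi_\pi=\min\{e^{U_\pi},1+M\}.
$$

Then $1+U_\pi\le\psi_\pi+[U_\pi-M]_+$. By Lemma A.1(a),

$$
\begin{aligned}
L(\theta,\beta')-\langle\eta,\bar f\rangle
&=\sum_\pi\bar w(\pi)\bigl\{(1+U_\pi)I_\pi^+-e^{g_\pi}I_\pi^-\bigr\}\\
&\le\sum_\pi\bar w(\pi)\bigl\{\psi_\pi I_\pi^+-e^{g_\pi}I_\pi^-\bigr\}+\sum_\pi\bar w(\pi)I_\pi^+[U_\pi-M]_+.
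\end{aligned}\tag{9}
$$

By (5), $\mathbb E[e^{g_\pi}I_\pi^-]=e^{U_\pi}\mathbb EI_\pi^+\ge\psi_\pi\mathbb EI_\pi^+$. Lemma A.2 therefore applies to the first sum in the last line of (9). That sum is at most $n/\ell$, except with probability $\exp(-n\ell^{-C\ell})$.

When $I_\pi^+=1$, we have $\langle\eta,\pi\rangle=\sum_{t\in\pi}Y_t\eta_t$, and so

$$
[U_\pi-M]_+\le\sum_{t\in\pi}[-Y_t\eta_t-\log\ell]_+.
$$

By Lemma A.1(a), the second sum in (9) is at most $V=\sum_t[-Y_t\eta_t-\log\ell]_+$. For each $t$,

$$
\mathbb E\exp\bigl([-Y_t\eta_t-\log\ell]_+\bigr)\le1+\sigma(-|\eta_t|)\,e^{|\eta_t|}/\ell\le1+1/\ell.
$$

Hence $P(V>2n/\ell)\le e^{-n/\ell}$. A union bound over $\Theta\times\mathcal B$ now shows that, with probability at least $1-\alpha_\ell$,

$$
L(\theta,\beta')\le\langle\eta,\bar f_\theta\rangle+3n/\ell\quad\text{for all }\theta,\beta'.
$$

Suppose that (2) holds with $\kappa=1/\ell$. Since $D^\top\bar f_\theta=0$ and $\|\bar f_\theta\|_1\le n$,

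$$
\langle\eta,\bar f_\theta\rangle\le\langle X\beta,\bar f_\theta\rangle+n\|\beta\|_2/\ell.
$$

The last two displays give $\beta\in\mathcal C_\ell$.

**Part 2: Precision.** Assume Condition 1, and choose $\beta'\in\mathcal B$ within $1/\ell$ of $\beta$. By (5), $g_\pi\le\langle\eta,\pi\rangle$ for every trail. Thus $\xi_\pi=e^{g_\pi}I_\pi^--I_\pi^+$ has nonpositive mean. By Lemma A.2, with probability at least $1-\alpha_\ell$, we have $\sum_\pi\bar w_\theta(\pi)\xi_\pi\le n/\ell$ for all $\theta\in\Theta$. On this event, Lemma A.1(a,b) gives

$$
\begin{aligned}
L(\theta,\beta')&\ge\sum_\pi\bar w_\theta(\pi)I_\pi^+g_\pi-\frac n\ell\\
&\ge\langle X\beta',\bar f_\theta\rangle-\frac{(2+12B)n}\ell
\ \ge\ \langle X\beta,\bar f_\theta\rangle-\frac{(3+12B)n}\ell.
\end{aligned}
$$

Let $\gamma\in\mathcal C_\ell$ with $r=\|\beta-\gamma\|_2>0$. Put $\theta^*=(\beta-\gamma)/r$, and choose $\theta\in\Theta$ within $1/\ell$ of $\theta^*$. Since $\|\gamma\|_2\le B+r$, definition (6) implies

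$$
r\,\langle X\theta^*,\bar f_\theta\rangle\le(6+13B+r)\,n/\ell.
$$

By (3), $\langle X\theta,f_\theta(F,Y)\rangle\ge n\varepsilon_\theta(Y)-|F|$ for every $F$. Lemma A.1(d) and Proposition 1 then give

$$
\langle X\theta^*,\bar f_\theta\rangle\ge\langle X\theta,\bar f_\theta\rangle-\frac n\ell\ge n\varepsilon_\theta(Y)-\frac{2n}\ell\ge n\varepsilon_{\theta^*}(Y)-\frac{3n}\ell.
$$

Together these yield $r\{\ell\varepsilon_{\theta^*}(Y)-4\}\le6+13B\le19B$. ∎

### A.4 Proof of Theorem 3

**(i) implies (ii).** Let $\varepsilon_0$ be half the limit inferior. By Proposition 1 and McDiarmid's inequality, $P\{\varepsilon(Y)<\varepsilon_0\}$ is exponentially small in $n$. Fix $\ell$ with $\ell\varepsilon_0-4\ge38B/\delta$. Because $p=o(n)$, $\alpha_\ell$ is also exponentially small. Apply Theorem 2 with $\kappa=1/\ell$.

**(ii) implies (iii).** Take $\delta=1$.

**(iii) implies (iv).** Under Condition 1, $|\eta_t|\le3B$. Changing one verdict therefore changes the probability of an outcome by a factor of at most $e^{3B}$. Consider the outcomes within Hamming distance $m_n$ of an outcome whose confidence set is unbounded. Their total probability is at most

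$$
e^{-cn}\,e^{3Bm_n}\sum_{j\le m_n}\binom nj=e^{-cn+o(n)}.
$$

**(iv) implies (i).** We may assume $\kappa\le1$. Call $y$ *explained* if some $u$ and some unit $\theta$ satisfy $y_t(Du+X\theta)_t>-\kappa$ for all $t$. For such a $y$ and $\rho>0$, the vector

$$
\eta=\rho\,(Du+X\theta+\kappa y)
$$

satisfies (2) with $s=\rho u$ and $\beta=\rho\theta$. As $\rho\to\infty$, $P_\eta(Y=y)\to1$. Level $1/2$ then forces $\rho\theta\in\mathcal C(y)$ for all large $\rho$. So $\mathcal C(y)$ is unbounded at every explained $y$.

Now let $y$ be arbitrary. Take $u$ and $\theta$ attaining $\varepsilon(y)$ in (4), and change both their signs. At most $n\varepsilon(y)/\kappa$ comparisons then have $y_t(Du+X\theta)_t\le-\kappa$. Reversing those verdicts produces an explained outcome.

If (i) fails, then $\mathbb E\varepsilon(Y)\to0$ along a subsequence. On that subsequence take $m_n=\lceil n\sqrt{\mathbb E\varepsilon(Y)}/\kappa\rceil$, and take $m_n=0$ elsewhere. By Markov's inequality, along the subsequence $Y$ lies within $m_n$ changes of an explained outcome with probability tending to one. This contradicts (iv). ∎

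## B Supporting Results for Bounded Scores

### B.1 Proof of Theorem 4

Put $h=X(\beta_1-\beta_0)$. Then $\|h\|_\infty\le2B$ and $\omega\le2B$.

**Part 1: Lower bound.** Let $u$ attain $\omega$. Use the scores $u/2$ under $\beta_0$ and $-u/2$ under $\beta_1$. The log-odds differ by $h-Du$, whose entries are at most $6B$ in absolute value. Since $\sigma'\le1/4$, the Kullback–Leibler divergence is at most $\|h-Du\|_2^2/8\le Bn\omega$. The Bretagnolle–Huber inequality bounds the sum of the two errors below by $\frac12e^{-\mathrm{KL}}$.

**Part 2: Upper bound.** By the minimax theorem,

$$
n\omega=\max_{\|f\|_\infty\le1}\bigl\{\langle h,f\rangle-2B\|D^\top f\|_1\bigr\}. \tag{10}
$$

Once the signs of the entries of $D^\top f$ are prescribed, this is a linear program over an integral polytope. So there is a maximizer in $\{0,\pm1\}^n$. It decomposes into cycles and $\|D^\top f\|_1/2$ paths, all edge-disjoint.

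Cut these into pieces of length at most $\ell=\lceil16B/\omega\rceil\le18B/\omega$. This adds at most $2n/\ell$ open pieces. Put $a_\pi=\langle h,\pi\rangle-4B\,\mathbf 1\{\pi\text{ open}\}$. Summing over the pieces,

$$
\sum_\pi a_\pi\ge n\omega-8Bn/\ell\ge n\omega/2.
$$

Keep the pieces with $a_\pi>0$, and define

$$
q_\pi=\langle X\beta_0,\pi\rangle+2B\,\mathbf 1\{\pi\text{ open}\},\qquad S=\sum_\pi\bigl(I_\pi^+-e^{q_\pi}I_\pi^-\bigr).
$$

Under $\beta_0$, all admissible scores give $\langle\eta,\pi\rangle\le q_\pi$, so $\mathbb ES\le0$ by (5). Under $\beta_1$, they give $\langle\eta,\pi\rangle\ge q_\pi+a_\pi$. Using $1-e^{-a}\ge a/(1+a)$ and $a_\pi\le2B\ell$, we obtain

$$
\mathbb ES\ge\sum_\pi(1-e^{-a_\pi})\,\mathbb EI_\pi^+\ge\frac{\sigma(-3B)^\ell}{1+2B\ell}\cdot\frac{n\omega}2.
$$

The sum $S$ has at most $n$ independent terms, each bounded by $e^{3B\ell}$. Decide for $\beta_1$ when $S$ exceeds half of the last bound. By Hoeffding's inequality, each error probability is at most $\exp(-n\omega^2e^{-C\ell})$. Since $\omega^2\ge e^{-2/\omega}$, this is at most $\exp(-ne^{-C/\omega})$.

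**Part 3: Estimation.** Let $C_1$ be the constant from Part 2, and put $\omega_0=4C_1/\log n$. Take a $1/n$-net of the ball of radius $B$, with at most $(3Bn)^p$ points. Run one test for each unordered pair of net points whose difference has $\omega>\omega_0$. Each has error probabilities at most $\exp(-n^{3/4})$. Let $\hat\beta$ be any net point that wins all its tests, and let $\hat\beta=0$ if there is none.

Let $\beta'$ be a net point within $1/n$ of $\beta$. At fixed scores, the likelihood ratio of $\beta$ to $\beta'$ is at most $e$. So $\beta'$ wins all its tests, except with probability $e(3Bn)^p\exp(-n^{3/4})$, which is at most $e^{-\sqrt n}$ for large $n$. On that event $\hat\beta$ and $\beta'$ were not tested against each other, so $\omega(\hat\beta-\beta')\le\omega_0$. The function $\omega(\cdot)$ is $1$-Lipschitz, which proves (ii). ∎

### B.2 Proof of Theorem 5

We build two priors with different position effects whose first $n-1$ verdicts have exactly the same law. Write $n=2m+1$, and group comparisons $2k-1$ and $2k$ into block $k$.

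**Part 1: Blocks with a common law.** Describe a block by the means $(\mu,\mu')$ of its two verdicts. The corresponding log-odds are $2\operatorname{artanh}\mu$ and $2\operatorname{artanh}\mu'$. For $0\le a\le0.01$, put $r=(1/2+2a^2)^{1/2}$. Let $\nu_a$ give mass $1/2$ to $(-a,-a)$ and mass $1/4$ to each of $(a+r,a-r)$ and $(a-r,a+r)$. Then

$$
\mathbb E\mu=\mathbb E\mu'=0,\qquad\mathbb E\mu\mu'=-1/4.
$$

These moments determine the joint law of the two verdicts, so that law does not depend on $a$.

Let $\tau$ be the sum of the two log-odds. With probability $1/2$ each,

$$
\tau=-4\operatorname{artanh}a\in[-5a,0]\qquad\text{or}\qquad\tau=2\operatorname{artanh}\frac{2a}{1/2-a^2}\in[8a,9a].
$$

In particular, $\tau=0$ under $\nu_0$. Each individual log-odds is below $1.9$ in absolute value.

**Part 2: Two priors.** Given $b$ and the blocks, put $H_0=0$ and $H_k=H_{k-1}+\tau_k-2b$. The scores

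$$
s_{2k+1}=-H_k,\qquad s_{2k}=s_{2k-1}+b-\eta_{2k-1}
$$

produce the prescribed log-odds on all blocks. The closing comparison has $\eta_n=b-H_m$.

Under the first prior, $b=0$ and the blocks are independent draws from $\nu_0$. Then $H_k\equiv0$, $\|s\|_\infty\le3$, and the closing verdict is a fair coin.

Under the second prior, $a=1/(75\log n)$ and $b=a/4$. Draw block $k$ from $\nu_0$ if $H_{k-1}\ge0$, and from $\nu_a$ otherwise. Given all earlier blocks and their verdicts, the verdicts of block $k$ have the common law from Part 1. So $(Y_1,\dots,Y_{n-1})$ has the same distribution under both priors.

**Part 3: The second prior is bounded with high probability.** The process $H$ increases only from negative values, so $H_k\le9a$. Put $Z_k=\exp\{-H_k/(25a)\}$. If $H_{k-1}\ge0$, then $Z_k\le2$. If $H_{k-1}<0$, the increment is at least $-5.5a$ or at least $7.5a$, with probability $1/2$ each. In that case

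$$
\mathbb E[Z_k\mid H_{k-1}]\le\tfrac12\bigl(e^{0.22}+e^{-0.3}\bigr)Z_{k-1}\le Z_{k-1}.
$$

Hence $\mathbb EZ_k\le1+2k\le n$. The event $G=\{\min_kH_k\ge-1\}$ therefore fails with probability at most $n^2e^{-1/(25a)}=1/n$. On $G$, we have $\|s\|_\infty\le3$ and $|\eta_n|\le2$.

**Part 4: Conclusion.** Let $P_0$ and $P_1$ be the joint laws under the two priors. On $G$, each value of the closing verdict has at least $2\sigma(-2)>0.23$ times its probability under a fair coin. For the event $E=\{\hat b<a/8\}$, it follows that

$$
P_1(E\cap G)\ge0.23\,\{P_0(E)-1/n\}.
$$

For large $n$, either $P_0(E^c)\ge1/6$ or $P_1(E\cap G)\ge1/6$. In both cases, at some admissible parameter, the error is at least $a/8=1/(600\log n)$ with probability at least $1/6$. ∎

## C Supporting Results for Random Display Order

### C.1 Proof of Corollary 6

For (i), the quantity $\phi$ depends only on the winners of the comparisons. These are independent, and each affects $\phi$ by at most $1/n$. So there is $\phi_0>0$ such that $\phi\ge2\phi_0$ with probability tending to one. Condition on winners for which this holds.

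The variables $Y_t$, which record whether the winner was shown first, are conditionally independent. Let $z\in[-2B,2B]$ be the winner's score minus the loser's. The conditional mean of $Y_t$ is

$$
\frac{\sigma(z+b)-\sigma(z-b)}{\sigma(z+b)+\sigma(z-b)}\ge\mu_0>0,
$$

where $\mu_0$ depends only on $b$ and $B$.

Fix $\delta\in(0,\phi_0]$ and a set $F$ with $|F|\le\delta n$. Delete $F$, and then remove directed cycles one at a time until none remains. Because $\phi\ge2\phi_0$, the removed cycles contain at least $\phi_0n$ comparisons. They form a verdict circulation whose support is determined by $F$ and the winners. By Hoeffding's inequality, the sum of $Y_t$ over this support is at least $\mu_0\phi_0n/2$, except with probability $\exp(-\mu_0^2\phi_0^2n/8)$.

For small enough $\delta$, a union bound covers all such sets $F$. By (3), $\varepsilon_1(Y)\ge\min\{\delta,\mu_0\phi_0/2\}$ with probability tending to one. Now apply Theorem 2 conditionally on the design. With probability tending to one, $b\in\mathcal C_{\ell_n}$, and (7) places every member below $b$ within $O(1/\ell_n)$ of $b$.

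For (ii), reverse $n\phi(Y)=o_P(n)$ verdicts to obtain an acyclic outcome $y$. Choose scores $u$ that rank every winner strictly above its loser. For any $b'\in\mathbb R$, the parameters $(\rho u,b')$ produce $y$ with probability tending to one as $\rho\to\infty$. Hence $b'\in\mathcal C(y)$. ∎

### C.2 Proof of Proposition 7

Here $n=3N$. Since $s=0$, the verdict graph is a uniformly random orientation. Independently of it, the $Y_t$ are i.i.d. with $P(Y_t=1)=\sigma(8)$.

Two orientations with the same win counts differ by reversing edge-disjoint directed cycles. An acyclic orientation is therefore determined by its win counts, so at most $7^N$ of the $8^N$ orientations are acyclic. For small $\delta>0$,

$$
P(\phi\le\delta)\le(7/8)^N\sum_{j\le\delta n}\binom nj\to0.
$$

Corollary 6(i) gives $\inf\mathcal C_{\ell_n}\to8$.

For a simple directed cycle $\Gamma$ of the verdict graph, put $z(\Gamma)=\sum_{t\in\Gamma}Y_t$, and let $S=\sum_\Gamma e^{-3z(\Gamma)}$. The design has at most $6N5^{k-1}$ oriented cycles of length $k$, and each appears in the verdict graph with probability $2^{-k}$. Also $\mathbb Ee^{-3Y_t}\le e^{-3}+e^{-5}<0.057$. Writing $k_0$ for the girth,

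$$
\mathbb ES\le\frac65N\sum_{k\ge k_0}(0.143)^k\to0,
$$

because $0.143<1/5$ and $k_0\ge(1-o(1))\log_5N$.

When $S<1$, every $z(\Gamma)$ is positive. Reversing $\Gamma$ multiplies the likelihood at $b'$ by $e^{-b'z(\Gamma)}$. Consequently, for all $b'\ge3$,

$$
\frac1{Q_{b'}}\le\prod_\Gamma\bigl(1+e^{-b'z(\Gamma)}\bigr)\le e^S,
$$

and the right side tends to one in probability. ∎
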